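# Agent Incentives from Agreement and Failure

Claude

*Autonomous unpublished manuscript*

### A Short Proof of the Single-Decision Criteria

**Abstract.** An agent may gain from observing a variable, or from changing how that variable is produced. Everitt, Ortega, Barnes and Legg (2019) characterized the single-decision causal influence diagrams in which each gain is possible. We give short, self-contained proofs of both characterizations. Earlier completeness proofs build a parity model along a chosen system of paths. We instead apply one rule throughout the graph: a node repeats the vote of its parents if they agree, and reports a conflict otherwise. The intervention criterion then follows from the observation criterion by letting a failure spread through the graph.

## 1 Introduction

An agent's objective gives it reasons to care about other parts of its environment. A program bidding in an auction, for instance, may profit from seeing an appraisal of the lot, and also from making the appraisal more accurate. A causal influence diagram (CID) records what such an agent sees, what it affects, and what it is paid for. Everitt et al. (2019) gave two criteria for reading possible incentives off this graph.

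> **Main result 1 (Observation incentives).** *Observing $X$ is useful in some model exactly when $X$ is d-connected to a utility node downstream of the decision, given the decision and the other observations (Theorem 4).*

The hard direction is *completeness*, in which a d-connection must be turned into a model where $X$ is useful. The known proofs select an active path, a path from the decision to the utility, and a path from each collider to an observation. They then assign mechanisms according to each node's position on these paths.

Our model is defined without choosing any path. Coins cast votes, and every observation other than $X$ reveals only whether the votes reaching it agree. If all of them report agreement and $X$ shows a vote, the agent can be paid only by matching that vote. So it gains from seeing $X$.

> **Main result 2 (Intervention incentives).** *Changing the mechanism of $X$ is useful in some model exactly when a directed path from $X$ to a utility node survives the deletion of the nonrequisite information links (Theorem 7).*

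We derive completeness here from the statement of the first result, without reopening its construction. Both theorems are proved in their original generality, in which utility nodes may have children. No outside result is assumed.

**Outline.** Section 2 fixes notation. Sections 3 and 4 state the criteria and illustrate the constructions. Sections 5–7 cover earlier work, limitations and conclusions. Appendix A contains the complete proofs.

## 2 Background

### 2.1 Causal Graphs and d-Separation

All graphs are finite, directed and acyclic. We write $\mathbf{Pa}_V$ for the parents of $V$ and $\mathrm{desc}(V)$ for its proper descendants. A *path* repeats no node, may traverse edges in either direction, and may have length zero. An interior node of a path is a *collider* if both adjacent edges point into it, and a *non-collider* otherwise.

**Definition 1 (d-separation).** A path is *active* given a set $\mathbf S$ if no non-collider is in $\mathbf S$ and every collider has a directed path, possibly of length zero, to $\mathbf S$. For disjoint $\mathbf X,\mathbf Y,\mathbf S$, we write $\mathbf X\perp\mathbf Y\mid\mathbf S$ if no active path joins $\mathbf X$ to $\mathbf Y$. Otherwise $\mathbf X$ and $\mathbf Y$ are *d-connected* given $\mathbf S$.

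### 2.2 Causal Influence Diagrams

**Definition 2 (CID graph and model).** A *single-decision CID graph* $G$ has one decision node $D$ and a set $\mathbf U$ of utility nodes, with $D\notin\mathbf U$. A *model* $P$ on $G$ gives each node a finite domain, real-valued for utility nodes. It also gives each $V\ne D$ a *mechanism* $P(v\mid\mathbf{pa}_V)$.

The parents of $D$ are the *observations*, and the edges into $D$ are the *information links*. A *policy* $\pi(d\mid\mathbf{pa}_D)$, multiplied by the mechanisms, defines a joint distribution. Its value is $V^\pi(P)=\mathbb E_\pi[\sum_{U\in\mathbf U}U]$, and the optimal value is $V^*(P)=\max_\pi V^\pi(P)$. We put $\mathbf U^D=\mathbf U\cap\mathrm{desc}(D)$.

## 3 Observation Incentives

> When can seeing a node improve the decision?

### 3.1 Introductory Example

Consider the graph with edges

$$X\to C_1\leftarrow S_1\to C_2\leftarrow S_2\to U,\qquad C_1\to O\leftarrow C_2,\qquad O\to D\to U .$$

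Let $X,S_1,S_2$ be fair coins with sides 1 and 2, and let the agent choose $D\in\{1,2\}$. Each of $C_1,C_2,U$ repeats the value of its parents if they are equal, and is 0 otherwise. The observation $O$ is 1 if $C_1=C_2\neq0$, and 0 otherwise.

Thus $O=1$ says that all three coins agree, without saying on which side. If $O=1$ and $X=1$, only the decision 1 pays. If $O=1$ and $X=2$, only the decision 2 pays. An agent that cannot see $X$ is unable to act correctly in both situations.

### 3.2 Definition and Graphical Criterion

**Definition 3 (Observation incentive).** Let $X\notin\{D\}\cup\mathrm{desc}(D)$. A model has an *observation incentive* for $X$ if the best policy reading $\mathbf{Pa}_D\cup\{X\}$ has strictly greater value than the best policy reading $\mathbf{Pa}_D\setminus\{X\}$.

**Theorem 4 (Observation incentive criterion; Everitt et al., 2019).** *In a single-decision CID graph $G$, let $X\notin\{D\}\cup\mathrm{desc}(D)$. Some model on $G$ has an observation incentive for $X$ if and only if*

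$$X\not\perp\mathbf U^D\mid\{D\}\cup(\mathbf{Pa}_D\setminus\{X\}).\tag{1}$$

**Definition 5 (Requisite observations and reduced graph).** An observation is *requisite* if it satisfies (1). The *reduced graph* $G^*$ is $G$ without the information links of the other observations.

### 3.3 How to Interpret the Construction

The rule in the example works in every graph (Definition 10). A signal that reaches a parity node along two routes cancels itself, so a parity construction must control which routes are used. A vote that reaches an agreement node twice simply agrees with itself. We can therefore leave all routes switched on, however they branch and merge.

## 4 Intervention Incentives

> When can changing a node's mechanism improve the outcome?

### 4.1 Introductory Example

In the graph of Section 3.1, take any model in which $O$ is worth observing. Now let $X$ be broken, so that it always emits an error symbol, and let $C_1$ and $O$ pass that symbol on. The agent loses the use of $O$. Repairing $X$ restores the original model, so the repair has positive value. This reasoning needs no knowledge of how the original model works.

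### 4.2 Definition and Graphical Criterion

**Definition 6 (Intervention incentive).** A *soft intervention* on $X\ne D$ replaces its mechanism by another conditional distribution $c(x\mid\mathbf{pa}_X)$. A model has an *intervention incentive* on $X$ if some soft intervention on $X$ strictly raises the optimal value.

**Theorem 7 (Intervention incentive criterion; Everitt et al., 2019).** *In a single-decision CID graph $G$, let $X\neq D$. Some model on $G$ has an intervention incentive on $X$ if and only if $G^*$ contains a directed path, possibly of length zero, from $X$ to a utility node.*

## 5 Related Work

### 5.1 Observation Incentives

Soundness of (1) is due to Fagiuoli and Zaffalon (1998) and Lauritzen and Nilsson (2001). Our argument for that direction is the usual one.

For completeness, Everitt et al. (2019) gave a parity construction. The later proofs of Lee and Bareinboim (2020) and Everitt et al. (2021) use the same scheme, the latter for utility nodes without children. Concise outlines appear in van Merwijk et al. (2022, §5.1) and Carey et al. (2024, §3.1). This scheme is the simplest earlier proof we know, and we keep its idea of paying the agent for matching a hidden coin. The differences are as follows.

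| | Parity construction | Agreement construction |
|---|---|---|
| Paths needed to define the model | An active path, a decision path, and one path per collider | None |
| Mechanism of a node | Depends on whether it is a source, relay, collider or merge point | A coin at roots, one rule elsewhere |
| Intersections of paths | Must be excluded or accommodated | Play no role |
| Verification | Decode the hidden bit with $X$, and show that it stays hidden without $X$ | Correct the decision in one context |

To accommodate intersections, Everitt et al. (2019) give shared observations vector values. Van Merwijk et al. (2022), who also treat several decisions, split shared nodes using graph homomorphisms.

### 5.2 d-Separation

Soundness of d-separation is due to Verma and Pearl (1988). We include a standard proof, based on the ancestral factorization of Lauritzen et al. (1990) and the edge-deletion test of Darwiche (2009). The same deletion suggested the graph $H$ in Definition 10. Ancestors in $H$ are closely related to the "unblocked ancestors" of Zhang et al. (2026). Using an observed child to impose a constraint on its parents is also a standard device (see Pearl, 1988).

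The classical completeness proofs for d-separation first extract a singly connected subgraph (Geiger et al., 1990; Meek, 1995). We use neither that step nor their theorem.

### 5.3 Intervention Incentives

The idea of disabling an observation and letting the intervention restore it comes from Everitt et al. (2019), who implement it inside their parity model. Letting the failure spread along all paths makes it work for an arbitrary model. Our soundness argument follows Everitt et al. (2021).

## 6 Limitations and Future Work

- The criteria and the soundness arguments are known. Our contribution is the two completeness proofs.
- The agreement model uses three values per node. Its gain from observing $X$ can be exponentially small relative to the range of the utility, whereas parity separates perfect play from guessing. The theorems require only a positive gain.
- We treat one decision. We do not know whether agreement models also simplify the multi-decision theorem of van Merwijk et al. (2022).

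## 7 Conclusions

Both criteria can be proved without fitting a model to a system of paths. Agreement forces the decision to match any node that satisfies the observation criterion. A spreading failure then turns a useful observation into a useful intervention.

## Appendix A: Proofs

### A.1 Observation Incentive Proofs

#### A.1.1 Soundness

The two lemmas of this subsection are standard. We prove them so that nothing rests on a citation.

**Lemma 8 (Verma and Pearl, 1988).** *If $\mathbf X\perp\mathbf Y\mid\mathbf S$, then $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf S$ under every distribution $Q=\prod_VQ(v\mid\mathbf{pa}_V)$.*

*Proof.* Sum out and discard the nodes with no directed path to $\mathbf X\cup\mathbf Y\cup\mathbf S$. Then delete the edges that start in $\mathbf S$.

Suppose a path still joins $\mathbf X$ to $\mathbf Y$, and take one with the fewest colliders. It has no non-collider in $\mathbf S$ and is not active, so some collider $C$ has no directed path to $\mathbf S$ in the original graph. Hence $C$ has a surviving directed path to $\mathbf X$ or $\mathbf Y$, say to $\mathbf Y$. Let $V$ be the last node of this directed path that lies on the old path from $\mathbf X$ up to $C$. Switching to the directed path at $V$ gives a path with fewer colliders, a contradiction.

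So no connected component meets both $\mathbf X$ and $\mathbf Y$. A variable outside $\mathbf S$ occurs only in factors of nodes in its own component. Summing out the other variables component by component gives $Q(\mathbf x,\mathbf y,\mathbf s)=f(\mathbf x,\mathbf s)\,g(\mathbf y,\mathbf s)$. ∎

**Lemma 9 (Ignorable nodes).** *Let $\mathbf N$ be disjoint from $\{D\}\cup\mathrm{desc}(D)$, let $\mathbf R=\mathbf{Pa}_D\setminus\mathbf N$, and suppose $\mathbf N\perp\mathbf U^D\mid\mathbf R\cup\{D\}$. In every model, some policy reading only $\mathbf R$ is optimal among those reading $\mathbf R\cup\mathbf N$.*

*Proof.* Let $Q$ be the joint distribution when $D$ is chosen uniformly at random. Utility nodes outside $\mathbf U^D$ are unaffected by the policy, so

$$V^\pi=\text{const}+\sum_{\mathbf r,\mathbf n,d}Q(\mathbf r,\mathbf n)\,\pi(d\mid\mathbf r,\mathbf n)\;\mathbb E_Q\Big[\sum_{U\in\mathbf U^D}U\;\Big|\;\mathbf r,\mathbf n,d\Big],$$

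where contexts of probability zero are omitted. By Lemma 8, the conditional expectation depends only on $(\mathbf r,d)$. For each $\mathbf r$, choose a $d$ that maximizes it. ∎

Taking $\mathbf N=\{X\}$ proves the *only if* direction of Theorem 4.

#### A.1.2 Completeness

Put $\mathbf Z=\mathbf{Pa}_D\setminus\{X\}$, and suppose that $X$ is d-connected to $U\in\mathbf U^D$ given $\mathbf Z\cup\{D\}$.

**Definition 10 (Agreement model).** Let $H$ be $G$ without the edges that start in $\mathbf Z$ or end in $D$. Give each node a *vote* in $\{0,1,2\}$:

- The vote of $D$ is the decision, which is 1 or 2.
- Every other node without parents in $H$ votes 1 or 2 by an independent fair coin.
- Every remaining node repeats the vote of its $H$-parents if their votes are all equal, and votes 0 otherwise.

The value of a node is its vote, except that a node of $\mathbf Z$ has value $\min(\text{vote},1)$.

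This is a model on $G$, because nodes of $\mathbf Z$ have no children in $H$ and so no mechanism needs a hidden vote. By construction,

$$\text{a nonzero vote is shared by all of the node's ancestors in }H.\tag{2}$$

**Lemma 11 (Agreement).** *Whenever $X$, $U$ and all nodes of $\mathbf Z$ are nonzero, $D=X$.*

*Proof.* Let $\mathbf A$ consist of $X$, $U$ and their ancestors in $G$. It contains $D$ and $\mathbf Z$. From any node of $\mathbf A$, follow a directed path towards $X$ or $U$, stopping at the first node in $\mathbf Z\cup\{X,U\}$. Every deleted edge starts in $\mathbf Z\cup\{X\}$, so this path lies in $H$. By (2), all votes in $\mathbf A$ are therefore nonzero. By (2) again, the vote is constant along every path of $H$ inside $\mathbf A$.

A directed path from $D$ to $U$ is such a path, since it avoids $\mathbf Z\cup\{X\}$. So is an active path from $X$ to $U$:

- *It lies inside $\mathbf A$.* Following its arrows from any of its nodes leads to an endpoint or a collider, and each collider has a directed path to $\mathbf Z\cup\{D\}$.
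- *It lies in $H$.* Since it is active, none of its edges starts in $\mathbf Z\cup\{D\}$. This leaves at most one usable edge at $D$, namely $X\to D$, so it cannot pass through $D$ either.

Hence $D=U=X$. ∎

*Proof of the* if *direction of Theorem 4.* Let $\pi$ maximize $\mathbb E[U]$ among policies reading only $\mathbf Z$. When $\mathbf Z=\mathbf 1$ (all ones), it takes some decision $d$ with positive probability. Let $s$ be the other decision, and modify $\pi$ to play $s$ in the context $(X,\mathbf Z)=(s,\mathbf 1)$.

In that context $d$ gives $U=0$ by Lemma 11, so the modification never lowers $U$. With positive probability all coins show $s$. Then that context occurs, and playing $s$ gives $U=s>0$. So observing $X$ raises the maximum of $\mathbb E[U]$ by some $\delta>0$.

The other utility nodes contribute between $0$ and $2|\mathbf U|$ under any policy. Rename the values of $U$ as $0,K,2K$, where $K\delta>2|\mathbf U|$. The resulting model has an observation incentive for $X$. ∎

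### A.2 Intervention Incentive Proofs

*Proof of Theorem 7.* Let $\mathbf B$ consist of $X$ and all nodes reachable from it by directed paths avoiding $D$. A directed path from $X$ to $\mathbf U$ in $G^*$ either avoids $D$ or enters it from a requisite observation. Also, a requisite observation can exist only if $D$ has a utility descendant. The criterion is therefore equivalent to:

$$\mathbf B\text{ contains a utility node or a requisite observation.}\tag{3}$$

Every edge from $\mathbf B$ to its complement ends in $D$. Consequently:

> (†) Under a policy that ignores $\mathbf B$, the distribution of the nodes outside $\mathbf B$ does not depend on the domains or mechanisms in $\mathbf B$.

*Only if.* Let $\mathbf R$ be the requisite observations and $\mathbf N$ the other observations. If a path from $\mathbf N$ to $\mathbf U^D$ were active given $\mathbf R\cup\{D\}$, its part from the last node $Y\in\mathbf N$ onward would be active given $\{D\}\cup(\mathbf{Pa}_D\setminus\{Y\})$. That would make $Y$ requisite. So Lemma 9 applies, and every model on $G$ has an optimal policy reading only $\mathbf R$.

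Suppose (3) fails. After any soft intervention on $X$, take such an optimal policy. It ignores $\mathbf B$, and all utility nodes lie outside $\mathbf B$. By (†), it has the same value without the intervention, so the intervention gains nothing.

*If.* Suppose (3) holds. If $\mathbf B$ contains a utility node, let $P$ be any model. Otherwise $\mathbf B$ contains a requisite observation $Y$, and we let $P$ be a model with an observation incentive for $Y$, which exists by Theorem 4.

Form a model $P'$ by giving each node of $\mathbf B$ one new value, *fail*. For a utility node, *fail* is a real number below all its other values. The node $X$ always fails. Every other node of $\mathbf B$ fails if one of its parents fails, and otherwise behaves as in $P$.

In $P'$ all of $\mathbf B$ fails with certainty, so some optimal policy $\pi$ ignores $\mathbf B$. By (†),

$$V^*(P')=V^\pi(P')\le V^\pi(P)\le V^*(P).$$

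If $\mathbf B$ contains a utility node, the first inequality is strict. Otherwise the second is strict, because $\pi$ ignores $Y$. Restoring the original mechanism of $X$ is a soft intervention in $P'$. After it nothing fails, and the optimal value is $V^*(P)$. Hence $P'$ has an intervention incentive on $X$. ∎
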